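# BARRON RATES FOR TRANSFORMERS WHOSE WEIGHTS ARE AFFINE IN THE TARGET

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a positional transformer approximates spectral Barron maps when its parameter vector must be an affine function of the target. (i) For targets of order $s$ on $n$ tokens in $\mathbb R^d$, the best worst-case $W^{k,p}$ error with $P$ parameters is $P^{-1/p-(s-k)/(nd)}$ up to logarithms, for $2\le p\le\infty$. (ii) In $L^2$ this is the full Barron rate $P^{-1/2-s/(nd)}$. No continuous method improves its exponent, whereas fixed features give only $P^{-s/(nd)}$. (iii) The rate is attained with blocks of fixed size in which only the output biases depend on the target. (iv) A single ReLU block, and even an ordinary shallow network, attains a dimension-independent exponent with affine weights. The main tool is a linear sketch of the $\ell_1$ ball whose decoder is a sum of terms, each reading logarithmically many measurements.

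## 1 Introduction

### 1.1 Main results

Anonymous (2026), cited below as [AT], proves two kinds of rates for positional transformers. The Sobolev rate $P^{-s/(nd)}$ is attained by parameters that depend *affinely* on the target. The Barron rates, whose exponents are at least $1/2$ in every dimension, are existence statements for one target at a time. We ask whether the two properties are compatible:

*Can a transformer whose weights are affine in the target attain the Barron rate?*

One might expect not. The affine selector of [AT] fits coefficients to fixed features, and fixed features suffer from the curse of dimensionality on Barron classes (Barron, 1993, Theorem 6). Barron's rate comes from choosing the important frequencies of each target, which is a nonlinear operation. Nevertheless, the answer is yes, up to logarithms.

**Additive sketches.** We construct about $m$ linear measurements that determine every vector of the $\ell_1$ ball with $\ell_2$ error about $m^{-1/2}$ (Theorem 3.2). They come in small groups, which are decoded separately and whose results are added. A residual stream of fixed width can perform this computation.

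**Approximation rates.** Storing the measurements in the biases of an otherwise frozen transformer gives the rate $P^{-1/p-(s-k)/(nd)}$ up to logarithms (Theorem 4.1). Here $P$ counts all parameters, including frozen and zero entries. With one ReLU block we obtain the $L^2$ exponent $\min\{1/4,s/7\}$ (Theorem 4.3).

**Optimality under affine selection.** The exponent of Theorem 4.1 is sharp for every $2\le p\le\infty$ (Theorem 5.1). Affine selection is therefore as good as continuous selection at $p=2$, and no better than fixed features at $p=\infty$.

### 1.2 Relation to the state of the art

**Barron rates.** Barron (1993) proved the rate $P^{-1/2}$ for shallow networks. Siegel & Xu (2022) obtained $P^{-1/2-(s-k)/(nd)}$ in $W^{k,2}$ for cosine networks, and [AT, Theorems 5.6–5.9] transfers such bounds to transformers. These constructions choose their neurons nonlinearly. Theorem 4.1 reaches the Siegel–Xu exponent with affine selection, for every smooth nonpolynomial activation.

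**Affine parameters.** The selectors of Mhaskar (1996) and [AT, Theorem 6.1] use fixed features. Zhang (2026) studies weights that are affine in a latent code. That constrains the map from code to weights, whereas we constrain the map from target to weights. Adding weight differences to combine tasks is known as task arithmetic (Ilharco et al., 2023); Ortiz-Jimenez et al. (2023) study it through linearization and tasks with disjoint supports. We know of no earlier affine selector with a dimension-independent exponent on a Barron class.

**Linear information.** Linear measurements with an *unrestricted* nonlinear decoder are known to beat linear methods. See Kashin (1977) and Garnaev & Gluskin (1984) for $\ell_1$ balls, and Krieg (2024), Moeller et al. (2025) and Moeller (2026) for Wiener classes. Our lower bounds are standard width arguments. The difficulty here is that the decoder must fit in the same parameter budget as the measurements.

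**Sparse recovery.** A generic decoder handles all the roughly $\varepsilon^{-nd/s}$ frequencies relevant at accuracy $\varepsilon$, which restores the curse of dimensionality. Sublinear-time decoders (Gilbert et al., 2007; 2014; Li & Nakos, 2017) keep candidate lists and combine many buckets. This is costly in a transformer, where every block pays for the full memory width. Theorem 3.2 needs no interaction between buckets. Its proof borrows bit tests (Cormode & Muthukrishnan, 2005), subsampling by magnitude (Indyk & Woodruff, 2005), Taylor expansion under limited independence (Kane et al., 2010), and Richardson extrapolation.

**Outline.** Section 2 fixes the setting and Section 3 presents the sketch. Sections 4 and 5 state the upper and lower bounds. Appendix A lists notation and standard inequalities, and Appendix B contains all proofs.

## 2 Transformer architecture and affine selectors

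Fix $n\ge2$ and $d\ge1$. Put $N=nd$ and identify $\mathbb R^{d\times n}$ with $\mathbb R^N$. We use the model of [AT].

**Definition 2.1 (Positional transformer).** An architecture $\mathfrak a=(w,L,H,t,q)$ specifies the model width, depth, number of heads, head dimension and feed-forward width. Token $x_i$ is embedded as $z_i=E_{\rm in}x_i+p_i\in\mathbb R^w$. Each of the $L$ blocks performs, with its own parameters,
$$z_i\leftarrow z_i+W_O\Big(\sum_j\Pi^{(h)}_{ij}W_V^hz_j\Big)_{h=1}^H,\qquad\text{then}\qquad z_i\leftarrow z_i+B_2\,\sigma(B_1z_i+b_1)+b_2 .$$
Here $\Pi^{(h)}_{ij}$ is the softmax over $j$ of $\langle W_Q^hz_i,W_K^hz_j\rangle$, the matrices $W_Q^h,W_K^h,W_V^h$ are $t\times w$, and $B_1$ is $q\times w$. A shared linear readout maps each token to $\mathbb R^d$. We denote the resulting map by $T_{\mathfrak a}(\vartheta)$, where $\vartheta$ has
$$P_{\mathfrak a}=w(2d+n)+L(4Htw+2qw+q+w)\tag{1}$$
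entries.

The family $\mathcal A$ of [AT] consists of the architectures with $t\le d$, $H\le n\lceil d/t\rceil\le LH$ and $w=2d+g+\min\{q,nd\}$. Here $g$ is the dimension of the positional encoding, so $g=n$ for the one-hot encoding. On $\mathcal A$ one has $P_{\mathfrak a}\asymp_{n,d}Lq$.

**Definition 2.2 (Targets and selectors).** For $s>0$, let $\mathcal U_s$ be the set of maps $f:\mathbb R^{d\times n}\to\mathbb R^{d\times n}$ with
$$\|f\|_{\mathcal B^s}:=\sum_{a,i}\int(1+|\omega|)^s|\widehat f_{a,i}(\omega)|\,d\omega\le1 .$$
An *affine selector* is a map $\mathsf S:\mathcal U_s\to\mathbb R^{P_{\mathfrak a}}$ that is a constant plus a linear map. Errors are measured on a fixed ball $B_R$:
$$\mathcal E^{s,k,p}_{P,\rm aff}(\sigma)=\inf_{P_{\mathfrak a}\le P}\ \inf_{\mathsf S\text{ affine}}\ \sup_{f\in\mathcal U_s}\|f-T_{\mathfrak a}(\mathsf S(f))\|_{W^{k,p}(B_R)} .$$

Targets are defined on the whole token space. Our selectors use finitely many integrals of $f$ against smooth functions supported in $B_{2R}$, so they are continuous in $L^1(B_{2R})$. Unlike the Sobolev selector of [AT], they use values of $f$ outside $B_R$. The lower bounds allow access to all of $f$.

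## 3 Additive sketches

Fix an integer $r\ge2$ and the index set $\mathcal I=\{\pm1\}^r$. In this section, $A\lessapprox B$ means $A\le C_0r^{C_0}B$ with an absolute constant $C_0$.

**Definition 3.1 (Buckets and local decoders).**

*(i) Cutoffs.* Put
$$\chi(t)=\frac1{(r+1)!}\sum_{i=0}^{r+1}(-1)^i\binom{r+1}{i}\big((r+1)(2t-1)-i\big)_+^{r+1},\qquad \psi(t)=t\big(\chi(t)-\chi(t/2)\big).\tag{2}$$
Thus $\chi$ is the distribution function of $1/2$ plus a sum of $r+1$ independent uniform variables on $[0,\frac1{2r+2}]$. It vanishes for $t\le1/2$ and equals $1$ for $t\ge1$. The function $\psi$ is supported in $[1/2,2]$.

*(ii) Buckets.* Let $\Lambda=12(r+1)^2$ and fix a prime $Q$ with $16\Lambda r^22^r<Q\le32\Lambda r^22^r$. Write $\bar u=\sum_{i=1}^r2^{i-1}(1+u_i)/2$. A *bucket of density* $\rho\in Q^{-1}\mathbb N\cap(0,1]$ is a set
$$D=\{u\in\mathcal I:\ (\mathsf h(\bar u)\bmod Q)<\rho Q\},$$
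where $\mathsf h$ is a polynomial of degree at most $r$ with coefficients in $\{0,\dots,Q-1\}$. Its *measurement* of $c\in\mathbb R^{\mathcal I}$ is
$$y_D(c)=\sum_{u\in D}c_uv_u\in\mathbb R^{r+1},\qquad v_u=(1,u).$$

*(iii) Local decoders.* For $\tau>0$, $u\in\mathcal I$ and $y=(y_0,\dots,y_r)$, put
$$\Psi_{\tau,u}(y)=\tau\,\psi(y_0/\tau)\prod_{i=1}^r\chi(2u_iy_i/\tau).$$

If $\Psi_{\tau,u}(y)\ne0$, then $u_iy_i>\tau/4$ for all $i\ge1$. Hence each $y$ activates at most one index, which can be read from its signs.

**Theorem 3.2 (Additive sketch).** *Let $1\le m\le2^r$. There are $J\lessapprox m$ buckets $D_j$, scales $\tau_j\in[\frac1{2m},1]$, signs $\varepsilon_j$ and weights $|\gamma_j|\lessapprox1$ with the following property. For every $c\in\mathbb R^{\mathcal I}$ with $\|c\|_1\le1$, the vector*
$$\widetilde c=\sum_{j=1}^J\gamma_j\sum_{u\in D_j}\Psi_{\tau_j,u}\big(\varepsilon_jy_{D_j}(c)\big)\,\mathbf e_u\tag{3}$$
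*satisfies $\|c-\widetilde c\|_{p'}\lessapprox m^{-1/p}$ for all $2\le p\le\infty$, where $1/p+1/p'=1$.*

The idea is as follows. At most $2/\tau$ entries have magnitude about $\tau$, so a bucket of density somewhat below $\tau$ tends to isolate them. Collisions create a bias that averaging does not remove. However, the bias is almost a polynomial in the density, and a fixed linear combination of $r$ densities cancels it. Individual buckets may still be decoded wrongly. The restriction $u\in D_j$ in (3) prevents these errors from concentrating on a few coordinates. Appendix B.1 gives the proof.

## 4 Approximation rates

Constants $C$ may depend on $n,d,R,s,k,p,\sigma$, while $C_0$ and $q_0$ are absolute. The proofs are in Appendix B.2.

### 4.1 Blocks of fixed size

**Theorem 4.1 (Barron rate with an affine selector).** *Let $2\le p\le\infty$, $k\in\mathbb N_0$ and $s>k$, and put*
$$\alpha=\frac1p+\frac{s-k}{nd}.$$
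*Assume that $\sigma\in C^\infty(\mathbb R)$ is nonpolynomial, or that $\sigma$ is the ReLU and $k=0$. For every $L\ge2$, the architecture $\mathfrak a=(2d+n+q_0,L,n,d,q_0)$ has an affine selector $\mathsf S$ with*
$$\sup_{f\in\mathcal U_s}\|f-T_{\mathfrak a}(\mathsf S(f))\|_{W^{k,p}(B_R)}\le CL^{-\alpha}(\log L)^{C_0(1+\alpha)}.$$
*Only the output biases $b_2$ depend on $f$.*

These architectures belong to $\mathcal A$, with the one-hot encoding, whenever $nd\ge q_0$. Since $\mathcal U_s$ is convex and symmetric, the theorem has the following immediate consequence.

**Corollary 4.2 (Task arithmetic).** *Put $\vartheta_0=\mathsf S(0)$ and $\Delta_f=\mathsf S(f)-\vartheta_0$. For every finite family $f_j\in\mathcal U_s$ and all coefficients with $\sum_j|a_j|\le1$,*
$$\Big\|T_{\mathfrak a}\Big(\vartheta_0+\sum_ja_j\Delta_{f_j}\Big)-\sum_ja_jf_j\Big\|_{W^{k,p}(B_R)}\le CL^{-\alpha}(\log L)^{C_0(1+\alpha)}.$$

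The bound does not depend on the number of tasks, and requires neither orthogonality nor disjoint supports.

### 4.2 A single block

Depth is not needed for a dimension-independent exponent.

**Theorem 4.3 (Shallow affine selection).** *Let $\sigma$ be the ReLU and let $s>0$. Every $\mathfrak a\in\mathcal A$, including those with $L=1$, has an affine selector $\mathsf S$ with*
$$\sup_{f\in\mathcal U_s}\|f-T_{\mathfrak a}(\mathsf S(f))\|_{L^2(B_R)}\le C(Lq)^{-\min\{1/4,\,s/7\}}\big(\log(2Lq)\big)^{C_0}.$$
*The same bound holds for ordinary shallow ReLU networks with $Lq$ neurons, fixed outer weights, and inner weights and biases affine in $f$.*

## 5 Optimal rates under affine selection

The proofs for this section are in Appendix B.3.

**Theorem 5.1 (Optimal affine rate).** *Under the assumptions of Theorem 4.1, for all sufficiently large $P$,*
$$C^{-1}P^{-\alpha}\le\mathcal E^{s,k,p}_{P,\rm aff}(\sigma)\le CP^{-\alpha}(\log P)^{C_0(1+\alpha)}.$$
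*The lower bound holds for every affine map $\mathcal U_s\to\mathbb R^P$ followed by any reconstruction map. For $p=2$, it also holds for every selector that is continuous on finite-dimensional sections of $\mathcal U_s$.*

For comparison, we record the form of Barron's lower bound that applies here.

**Proposition 5.2 (Fixed features).** *For $2\le p\le\infty$, every $P$-dimensional space of functions is at $W^{k,p}(B_R)$ distance at least $C^{-1}P^{-(s-k)/(nd)}$ from some $f\in\mathcal U_s$.*

**Remark 5.3 (Scope).** The constants depend on the dimension, and the logarithmic factors are not optimized. We make no claim about training or about the size of the weights. The optimal exponent for a single block remains open.

## AI use statement

This manuscript, including its proofs, was written by an AI system.

## A Notation and standard inequalities

We write $\|\mathrm D^iF\|$ for the supremum of $|\mathrm D^iF(y)[z_1,\dots,z_i]|$ over all $y$ and all $\|z_l\|_\infty\le1$. The symbols $\eta_j$ denote independent uniform signs, and $\boldsymbol\eta_j$ denote independent vectors of such signs. Sums over $\tau$ or $K$ run over powers of two. For (A1), (A3) and (A4), see Boucheron et al. (2013).

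**(A1) Symmetrization.** For independent processes $X_j$, one has $\mathbb E\sup\sum_j(X_j-\mathbb EX_j)\le2\,\mathbb E\sup\sum_j\eta_jX_j$. The same holds with absolute values around both sums.

**(A2) Contraction.** Let $G_j$ be real-valued and $M$-Lipschitz for the Euclidean norm, and let $(y_j)_j$ range over a bounded set. Then (Maurer, 2016)
$$\mathbb E\sup\sum_j\eta_jG_j(y_j)\le\sqrt2M\,\mathbb E\sup\sum_j\langle\boldsymbol\eta_j,y_j\rangle .$$
If the $y_j$ are scalars and $G_j(0)=0$, this holds with absolute values around both sums and constant $2M$ (Ledoux & Talagrand, 1991, Theorem 4.12).

**(A3) Bernstein's maximal inequality.** Consider at most $2^{r+1}$ sums of independent centered variables bounded by $B$, each sum having variance at most $V$. Their largest absolute value has mean at most $C_0(\sqrt{Vr}+Br)$.

**(A4) Bounded differences.** Suppose $Y$ depends on $m$ independent variables and changes by at most $B$ when one is replaced. Then $\mathbb P(Y>\mathbb EY+B\sqrt{mx})\le e^{-2x}$.

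## B Proofs

### B.1 Proofs for Section 3: Additive sketches

The convolution description of $\chi$ gives $\chi\in C^r$ and $|\chi^{(i)}|\le(4r+4)^i$ for $i\le r$. Hence $|\psi^{(i)}|\le2(12r+12)^i$. From the definition and the product rule,
$$0\le\Psi_{\tau,u}\le2\tau,\qquad \Psi_{\tau,u}(tv_u)=\tau\psi(t/\tau),\qquad\|\mathrm D^i\Psi_{\tau,u}\|\le2\tau(\Lambda/\tau)^i\quad(i\le r).\tag{4}$$
Since each $y$ activates at most one index, the map $y\mapsto(\Psi_{\tau,u}(y))_u$ is $4\Lambda$-Lipschitz from $\ell_\infty$ to $\ell_1$.

For $\|c\|_1\le1$ and a dyadic $\tau_*\le1$, telescoping gives
$$c^{[\tau_*]}_u:=\sum_{\varepsilon=\pm1}\ \sum_{\tau_*\le\tau\le1}\varepsilon\tau\psi(\varepsilon c_u/\tau)=c_u\,\chi(|c_u|/\tau_*),\qquad\|c-c^{[\tau_*]}\|_2\le\sqrt{\tau_*}.\tag{5}$$

**Lemma B.1 (Extrapolation in the density).**

*(a) Let $F\in C^r$ satisfy $\|\mathrm D^rF\|\le M$, and let $(z_u)$ be a finite family with $\sum_u\|z_u\|_\infty\le1$. There is a polynomial $\pi$ of degree less than $r$, with $\pi(0)=F(0)$ and $\pi'(0)=\sum_u(F(z_u)-F(0))$, such that*
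$$\Big|\mathbb EF\Big(\sum_{u\in D}z_u\Big)-\pi(\rho)\Big|\le M\rho^r$$
*whenever the events $\{u\in D\}$ are $r$-wise independent and have probability $\rho$.*

*(b) There are $\lambda_1,\dots,\lambda_r\in[-2,2]$ such that $\pi(0)=\sum_i\lambda_i\pi(i^2\rho_0)$ for all $\rho_0$ and all polynomials $\pi$ of degree less than $r$.*

*Proof.* (a) Order the indices. Let $\Delta_T$ be the product, over $u\in T$, of the forward differences with steps $z_u$. Then
$$F\Big(\sum_{u\in D}z_u\Big)=\sum_{T\subset D,\ |T|<r}\Delta_TF(0)+\sum_{T\subset D,\ |T|=r}\Delta_TF\Big(\sum_{u\in D,\ u<\min T}z_u\Big).$$
At order one this is a telescoping sum, and telescoping each remainder term gives the next order. The first sum has mean $\pi(\rho):=\sum_{|T|<r}\rho^{|T|}\Delta_TF(0)$. The absolute value of the second has mean at most $M\rho^r\sum_{|T|=r}\prod_{u\in T}\|z_u\|_\infty\le M\rho^r$.

(b) The Lagrange weights are
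$$\lambda_i=\prod_{l\ne i}\frac{l^2}{l^2-i^2}=\frac{2(-1)^{i-1}(r!)^2}{(r-i)!\,(r+i)!}.\qquad\square$$

**Proof of Theorem 3.2.** Let $\tau_*$ be the power of two in $(\frac1{2m},\frac1m]$, and fix a dyadic $\tau\in[\tau_*,1]$. By the choice of $Q$, the interval $[\frac{\tau}{8\Lambda r^2},\frac{\tau}{4\Lambda r^2}]$ contains a multiple $\rho_0$ of $1/Q$. Each $\rho=i^2\rho_0$ with $1\le i\le r$ satisfies $\rho\le\tau/(4\Lambda)$ and $\tau\lessapprox\rho$.

For such a $\rho$, draw $m$ independent buckets $D_j$ of density $\rho$ from uniformly random polynomials. Membership in each bucket is $(r+1)$-wise independent. Define
$$Z^{\tau,\rho}_u(c)=\frac1{\rho m}\sum_{j=1}^m\mathbf 1_{u\in D_j}\Psi_{\tau,u}(y_{D_j}(c)).$$

*Step 1: Bias.* Let $\|c\|_1\le1$. Conditionally on $u\in D_j$, the other memberships are $r$-wise independent. Apply Lemma B.1(a) to $\Psi_{\tau,u}(c_uv_u+\cdot)$ and the vectors $c_{u'}v_{u'}$, $u'\ne u$. By (4), $\mathbb EZ_u^{\tau,\rho}(c)$ is within $2\cdot4^{-r}$ of a polynomial in $\rho$ of degree less than $r$ with constant term $\tau\psi(c_u/\tau)$. Applying part (b) and summing over the $2^r$ indices gives
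$$\Big\|\sum_i\lambda_i\,\mathbb EZ^{\tau,i^2\rho_0}(c)-\big(\tau\psi(c_u/\tau)\big)_u\Big\|_1\le4r2^{-r}\le\frac{4r}m.\tag{6}$$

*Step 2: Fluctuation on a fixed set.* Fix $\rho$ and put $e(c)=Z^{\tau,\rho}(c)-\mathbb EZ^{\tau,\rho}(c)$. For all $c,c'\in\mathbb R^{\mathcal I}$,
$$\|e(c)\|_1\le\frac{4\tau}\rho\lessapprox1,\qquad\|e(c)-e(c')\|_1\le\frac{8\Lambda}\rho\|c-c'\|_1\lessapprox m\|c-c'\|_1.\tag{7}$$
Fix a set $U\subset\mathcal I$ of size $1\le\ell\le m$, signs $(\varsigma_u)_{u\in U}$, and a vector $a$ supported on $U$. Let
$$Y=\sup\Big\{\sum_{u\in U}\varsigma_ue_u(a+c'):\ c'|_U=0,\ \|c'\|_1\le1\Big\}.$$
Put $G_j=\sum_{u\in U\cap D_j}\varsigma_u\Psi_{\tau,u}$, and let $I_j$ be the indicator of $U\cap D_j\ne\emptyset$. Since $|G_j|\le2\tau I_j$ and $\mathbb EI_j\le\ell\rho$, we have $\mathbb EY\le4\ell\tau$.

For a second bound, note that $G_j$ is $4\Lambda$-Lipschitz for the Euclidean norm. Apply (A1), and then apply (A2) conditionally on the buckets to the terms with $I_j=1$. The contribution of $a$ to the resulting linear process has mean zero, so
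$$\mathbb EY\le\frac{8\sqrt2\,\Lambda}{\rho m}\ \mathbb E\max_{u\notin U}\Big|\sum_{j=1}^mI_j\mathbf 1_{u\in D_j}\langle\boldsymbol\eta_j,v_u\rangle\Big|.$$
An empty maximum is zero. For $u\notin U$, pairwise independence gives $\mathbb E[I_j\mathbf 1_{u\in D_j}]\le\ell\rho^2$. Thus (A3), with $B=r+1$ and $V=(r+1)m\ell\rho^2$, yields $\mathbb EY\lessapprox\sqrt{\ell/m}+1/(\rho m)$. Combining the two bounds,
$$\mathbb EY\lessapprox\sqrt{\frac\ell m}+\min\Big\{\ell\tau,\frac1{\rho m}\Big\}\le\sqrt{\frac\ell m}+\sqrt{\frac{\ell\tau}{\rho m}}\lessapprox\sqrt{\frac\ell m}.$$

*Step 3: Uniform fluctuation.* Replacing one bucket changes $Y$ by at most $4\tau/(\rho m)\lessapprox1/m$. By (A4) with $x=3r\ell$, we have $Y\lessapprox\sqrt{\ell/m}$ except with probability $e^{-6r\ell}$.

Restrict the entries of $a$ to $m^{-3}\mathbb Z\cap[-1,1]$. There are at most $(2^r\cdot2\cdot3m^3)^\ell\le2^{6r\ell}$ triples $(U,\varsigma,a)$ of size $\ell$. Since $\sum_{\ell\ge1}(2/e)^{6r\ell}<1$, some choice of buckets satisfies the bound for all triples of all sizes $\ell\le m$. Fix such a choice.

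Let $\|c\|_1\le1$, and let $e_1^*\ge e_2^*\ge\cdots$ be the absolute values of the entries of $e(c)$. Take for $U$ and $\varsigma$ the positions and signs of the $\ell$ largest. Rounding $c|_U$ to the grid changes $c$ by at most $m^{-2}$ in $\ell_1$. By (7), it changes $e(c)$ by $\lessapprox1/m$. Hence $\ell e^*_\ell\lessapprox\sqrt{\ell/m}$ for all $\ell\le m$, and
$$\|e(c)\|_2^2\le\sum_{\ell\le m}(e_\ell^*)^2+e_m^*\|e(c)\|_1\lessapprox\sum_{\ell\le m}\frac1{\ell m}+\frac1m\lessapprox\frac1m.\tag{8}$$

*Step 4: Assembly.* Choose buckets in this way for each pair $(\tau,i)$, and set
$$\widetilde c=\sum_{\varepsilon=\pm1}\ \sum_{\tau_*\le\tau\le1}\ \sum_{i=1}^r\varepsilon\lambda_i\,Z^{\tau,\,i^2\rho_0(\tau)}(\varepsilon c).$$
This has the form (3), with $J\le2r(r+1)m$ and weights bounded by $2/(\rho m)\lessapprox1$. Equations (5), (6) and (8) give $\|c-\widetilde c\|_2\lessapprox m^{-1/2}$. Since $\|Z^{\tau,\rho}\|_1\le2\tau/\rho$, we also have $\|c-\widetilde c\|_1\lessapprox1$. Hölder's inequality $\|\cdot\|_{p'}\le\|\cdot\|_1^{1-2/p}\|\cdot\|_2^{2/p}$ completes the proof. $\square$

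### B.2 Proofs for Section 4: Approximation rates

In this subsection $m$ is large, and $A\lessapprox B$ means $A\le C(\log m)^{C_0}B$. We will always have $r\le C\log m$, so the estimates above hold in this sense too.

#### B.2.1 Fourier shells

Fix a smooth cutoff $\theta$ supported in $B_{2R}$ and equal to $1$ near $B_R$. Fix a cube of side $2\pi/\kappa$ whose interior contains $B'=B_{(6n+2)R}$.

Let $h$ be a real function supported in $B'$ that depends linearly on $f$ and satisfies $\|h\|_{\mathcal B^s}\le C$ for $f\in\mathcal U_s$. Multiplication by $\theta$ and translation are bounded on $\mathcal B^s$, so entries of $\theta f$ and fixed sums of their translates within $B'$ qualify.

Write $h=\theta'h$ for a fixed $\theta'\in C_c^\infty$ equal to $1$ on $B'$. Then $\widehat h$ is a constant multiple of $\widehat{\theta'}*\widehat h$, and
$$\sum_{\nu\in\mathbb Z^N}(1+|\nu|)^s\,|\widehat{\theta'}(\kappa\nu-\omega)|\le C(1+|\omega|)^s.$$
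The Fourier coefficients of $h$ on the cube therefore satisfy $\sum_\nu(1+|\nu|)^s|h_\nu|\le C$.

For $K=1,2,4,\dots$, put $r_K=N\log_2(2K)+1$. Binary expansion identifies $\{\pm1\}^{r_K}$ with the pairs $(\nu,\varphi)\in\{-K,\dots,K-1\}^N\times\{0,\pi/2\}$, and both $\nu$ and $\varphi$ are affine in $u$. Define
$$\phi_u(x)=\kappa\,\nu(u)\cdot x+\varphi(u)=\phi^{(0)}(x)+\sum_{i=1}^{r_K}u_i\phi^{(i)}(x),\qquad\mathcal F_Kc=\sum_uc_u\cos\phi_u .$$
Each $\phi^{(i)}$ is affine in $x$. Grouping the frequencies with $K/2\le|\nu|_\infty<K$, and $\nu=0$ for $K=1$, gives
$$h=C_*\sum_KK^{-s}\mathcal F_Kc^K\ \text{ on }B',\qquad\|c^K\|_1\le1.\tag{9}$$
Here $C_*$ is a fixed constant and $c^K$ is linear in $f$. By the Hausdorff–Young inequality,
$$\|\mathcal F_Kc\|_{W^{k,p}(B')}\le CK^k\|c\|_{p'}\qquad(2\le p\le\infty).\tag{10}$$

#### B.2.2 Register programs

A *program* runs at each position $i$ on finitely many real registers. It is a list of instructions of the following types:

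- **(affine)** $z\leftarrow a'z'+a''z''+b$, where only the constant $b$ may depend on $f$, and does so linearly;
- **(product)** $z\leftarrow z'z''$;
- **(positive part)** $z\leftarrow(z')_+$;
- **(read)** copy into $z$ an entry of the input, or the indicator that $i$ equals a given position;
- **(write)** add a register to one of the $d$ outputs.

The register model and the difference quotients below are standard; see Kidger & Lyons (2020). The attention construction is that of [AT, Example B.3].

**Lemma B.2 (Realization).** *Consider a program with at most $L/2$ instructions on $q_0\ge5$ registers, and the architecture $(2d+n+q_0,L,n,d,q_0)$.*

*(a) If the program has no products, a ReLU transformer realizes it exactly.*

*(b) If it has no positive parts and $\sigma$ is smooth and nonpolynomial, transformers approximate it arbitrarily well in $C^k(B_R)$, uniformly for bounded constants $b$.*

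*In both cases the constants $b$ enter only as summands of the biases $b_2$.*

*Proof.* Token $i$ stores $x_i$, its one-hot position, the registers and the outputs. The first two parts are never changed.

To read an input entry, clear the register in one block and use attention in the next. Head $h$ has constant query, score $\log(n+1)\mathbf 1_{j=h}$ and value $x_j$. It returns $\frac12x_h+\frac1{2n}\sum_jx_j$. These $n$ vectors determine the input linearly, so $W_O$ can add any input entry to the register. In all other blocks take $W_O=0$.

An assignment $z\leftarrow G$ is the residual update $G-z$, and a write is a linear update. For the ReLU, $t=t_+-(-t)_+$ shows that three hidden units suffice.

For smooth $\sigma$, choose $t_1,t_2$ with $\sigma'(t_1)\ne0$ and $\sigma''(t_2)\ne0$. As $\delta\to0$,
$$\frac{\sigma(t_1+\delta t)-\sigma(t_1)}{\delta\sigma'(t_1)}\to t,\qquad\frac{\sigma(t_2+\delta t)+\sigma(t_2-\delta t)-2\sigma(t_2)}{\delta^2\sigma''(t_2)}\to t^2$$
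in $C^k_{\rm loc}$. Since $4z'z''=(z'+z'')^2-(z'-z'')^2$, five units suffice for each update. Finite compositions preserve this convergence. Unused blocks are made the identity. $\square$

**Lemma B.3 (Eliminating one instruction type).** *Consider a program of length $S$ whose coefficients and register values are bounded by $V\ge2$, and let $0<\delta\le1$. Either all products or all positive parts can be eliminated, changing each register value by at most $\delta$. The new program has length $O(S^2\log(V/\delta))$ and uses $O(1)$ additional registers.*

*Proof.* Suppose each replacement has accuracy $\delta_0=\delta(3V)^{-S}$ for arguments in $[-2V,2V]$. One instruction turns an error $e\le1$ into at most $(2V+1)e+\delta_0$, so all errors stay below $\delta$. It remains to give replacements of length $O(\log(V/\delta_0))$ on $O(1)$ registers.

For products, let $G$ be the tent map. The sum $t-\sum_{i=1}^\mu4^{-i}G^{\circ i}(t)$ is within $4^{-\mu}$ of $t^2$ on $[0,1]$ (Yarotsky, 2017). Take absolute values, rescale and polarize.

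For positive parts, let $G(t)=t(3-t^2)/2$. This odd map preserves $[0,1]$. It satisfies $G(t)\ge\frac{11}8t$ on $[0,\frac12]$ and $1-G(t)\le\frac34(1-t)$ on $[\frac12,1]$. Hence $\frac t2\big(1+G^{\circ\mu}(t/2V)\big)$ is within $\delta_0$ of $t_+$ for some $\mu=O(\log(V/\delta_0))$. $\square$

#### B.2.3 Proof of Theorem 4.1

We treat the $nd$ entries of $f$ in turn, multiplying each contribution by the appropriate position indicator before writing it. Let $h$ be an entry of $\theta f$, expanded as in (9).

*Step 1: Sketch the shells.* Discard the shells with $K>m^{\alpha/(s-k)}$. By (10), this costs at most $Cm^{-\alpha}$. The remaining shells have $r_K\le C\log m$.

Keep the shells with $2^{r_K}<m$ exactly. Together they contain at most $2m$ terms. In every other remaining shell, $K\ge m^{1/N}/4$, and we replace $c^K$ by the vector of Theorem 3.2. By (10), the total error of these replacements is
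$$\lessapprox\sum_{K\ge m^{1/N}/4}K^{k-s}m^{-1/p}\le Cm^{-\alpha}.$$
The resulting approximant is a sum of $\lessapprox m$ terms. Up to a fixed factor $\lessapprox1$, each is either $c_u^K\cos\phi_u$ with fixed $u$, or
$$\sum_{u\in D}\Psi_{\tau,u}(y)\cos\phi_u(x),\tag{11}$$
where $y\in[-1,1]^{r+1}$ is linear in $f$ and $r=r_K$.

*Step 2: Evaluate (11) on $O(1)$ registers.* The entries of $y$ are loaded one at a time, as constants of affine instructions. Start with $a\leftarrow\tau\psi(y_0/\tau)$, $z\leftarrow\phi^{(0)}(x)$ and $\bar u\leftarrow0$. For $i=1,\dots,r$, let $u_i$ be $4y_i/\tau$ clipped to $[-1,1]$, and update
$$a\leftarrow a\,\chi(2u_iy_i/\tau),\qquad z\leftarrow z+u_i\phi^{(i)}(x),\qquad\bar u\leftarrow\bar u+2^{i-1}(1+u_i)/2.$$
The register holding $u_i$ is then reused. By (2), each evaluation of $\chi$ takes $O(r^2)$ instructions.

If $|y_i|\le\tau/4$ for some $i\ge1$, then $a=0$ and (11) vanishes. Otherwise $u$ is the sign vector of $(y_1,\dots,y_r)$, and $a=\Psi_{\tau,u}(y)$.

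To test whether $u\in D$, put $\operatorname{st}(t)=(t+1)_+-t_+$, which equals $\mathbf 1_{t\ge0}$ on the integers. Evaluate $\mathsf h(\bar u)$ in a register $\zeta$ by Horner's rule. After each Horner step, perform
$$\zeta\leftarrow\zeta-2^iQ\operatorname{st}(\zeta-2^iQ),\qquad i=r-1,\dots,0.$$
The $i$th update maps $[0,2^{i+1}Q)$ into $[0,2^iQ)$, even for noninteger arguments. For integer $\bar u$, the result is $\mathsf h(\bar u)\bmod Q$. After the update $a\leftarrow a\,(1-\operatorname{st}(\zeta-\rho Q))$, expression (11) equals $a\cos z$ in all cases.

Replace $\cos z$ by $\operatorname{Re}(1+\mathrm iz/2^\mu)^{2^\mu}$, computed by $\mu$ complex squarings. We have $|z|\le CK$. When $2^\mu\ge CK^2$, the power differs from $e^{\mathrm iz}$ by at most $CK^22^{-\mu}$ on a complex neighbourhood of that interval of fixed radius. By Cauchy's estimates, some $\mu\le C\log m$ gives $C^k(B_R)$ error at most $m^{-\alpha-1}$.

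The terms with fixed $u$ need only a load, the evaluation of $\phi_u$, and this last step.

*Step 3: Convert to a transformer.* The program for one term has length at most $C\log^3m$. Its coefficients and values are at most $\exp(C\log^2m)$. Apply Lemma B.3 to it with $\delta=m^{-C'}$, where $C'$ is a large constant.

For the ReLU, eliminate the products. This gives a uniform error bound, which suffices because $k=0$.

For smooth $\sigma$, eliminate the positive parts. These act only on values that do not depend on $x$, so their replacement only perturbs $a$ and the $u_i$ by at most $\delta$. The output changes by $\lessapprox K^{k+1}\delta$ in $C^k(B_R)$.

In both cases each term is computed with error $\lessapprox m^{-\alpha-1}$ by $\lessapprox1$ instructions on an absolute number $q_0$ of registers. Concatenate these programs. Each overwrites its registers before using them, so their errors simply add.

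Lemma B.2 now gives a transformer with $\lessapprox m$ blocks and error $\lessapprox m^{-\alpha}$. It depends on $f$ only through the loaded constants, which are bounded, are linear in $f$, and enter only $b_2$. Take $m=\lfloor L/(C\log^{C_0}L)\rfloor$. For bounded $L$, use the zero transformer and enlarge $C$. $\square$

#### B.2.4 Proof of Theorem 4.3

We need a standard Radon representation; compare Ongie et al. (2020).

**Lemma B.4.** *Let $F\in C^6(\mathbb R^2)$ be supported in $[-4,4]^2$ and vanish near $0$. There are $0\le A\le C_0\|F\|_{C^3}$ and a random triple $(\varsigma,\xi,\beta)\in\{\pm1\}\times S^1\times[0,\infty)$ such that $F(z)=A\,\mathbb E[\varsigma(\xi\cdot z-\beta)_+]$ for all $z\in\mathbb R^2$.*

*Proof.* Fourier inversion in polar coordinates gives $F(z)=\int g_\xi(\xi\cdot z)\,d\xi$ over a half circle. Here $\widehat{g_\xi}(t)$ is a constant multiple of $|t|\widehat{F_\xi}(t)$, and $F_\xi$ is the Radon projection of $F$ in direction $\xi$. The function $F_\xi$ is supported in a fixed interval, and $\|F_\xi\|_{C^3}\le C_0\|F\|_{C^3}$. Cauchy–Schwarz and Plancherel give
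$$\|g_\xi''\|_{L^1}\le C_0\big\||t|^3\widehat{F_\xi}\big\|_{H^1}\le C_0\|F\|_{C^3}.$$
Now insert Taylor's formula
$$g_\xi(t)=g_\xi(0)+g_\xi'(0)t+\int_0^\infty\big[g_\xi''(\beta)(t-\beta)_++g_\xi''(-\beta)(-t-\beta)_+\big]\,d\beta .$$
The affine terms integrate to $F(0)+\nabla F(0)\cdot z=0$. Normalize the remaining signed measure by its total variation $A$. $\square$

Let $h$ be as in (9). Discard the shells with $K>m^{1/7}$, at an $L^2$ cost of $Cm^{-s/7}$. Define $\chi$ and $\psi$ using an integer $6\le r\le C\log m$ such that $2^r\ge m$ and $r\ge r_K$ for all remaining shells.

*Step 1: A sum over coefficients.* Fix a shell and write $c=c^K$. Choose $K'=CK\ge1$ with $|\phi_u|\le K'$ on $B'$. Put
$$z_u(x)=c_u\Big(1,\frac{\phi_u(x)}{K'}\Big),\qquad F(t_0,t_1)=\psi(t_0)\big(1-\chi(|t_1|/4)\big)\cos(K't_1/t_0),$$
where $F=0$ for $t_0\le1/2$. For $x\in B'$, we have $\sum_u\|z_u(x)\|_\infty\le1$ and
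$$\sum_u\tau F(\varepsilon z_u(x)/\tau)=\sum_u\tau\psi(\varepsilon c_u/\tau)\cos\phi_u(x).\tag{12}$$
The cosine factor of $F$ is holomorphic and uniformly bounded on polydiscs of radius $1/(CK)$ about the support of $F$. Cauchy's estimates and the product rule give $\|\mathrm D^iF\|\le C\Gamma^i$ for $i\le r$, where $1\le\Gamma\lessapprox K$. In particular, Lemma B.4 applies with $A\lessapprox K^3$.

*Step 2: Move the sum inside the neurons.* For $\tau\le1$, let $\rho_0=\tau/(4\Gamma r^2)$ and $\rho=i^2\rho_0$, where $1\le i\le r$. Draw $m$ independent sets $D_j$, each containing every index independently with probability $\rho$. Independently, draw triples $(\varsigma_j,\xi_j,\beta_j)$ from Lemma B.4. For arrays $\mathbf z=(z_u)$ with $\sum_u\|z_u\|_\infty\le1$, define
$$\Phi^{\tau,\rho}(\mathbf z)=\frac A{\rho m}\sum_{j=1}^m\varsigma_j\Big(\xi_j\cdot\sum_{u\in D_j}z_u-\tau\beta_j\Big)_+ .$$
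Its mean is $\rho^{-1}\mathbb E\big[\tau F(\sum_{u\in D_1}z_u/\tau)\big]$.

Apply Lemma B.1(a) to $\tau F(\cdot/\tau)$. Since $F(0)=0$, the quotient $\pi(\rho)/\rho$ is a polynomial with constant term $\sum_u\tau F(z_u/\tau)$. Part (b) gives
$$\Big|\sum_i\lambda_i\,\mathbb E\Phi^{\tau,i^2\rho_0}(\mathbf z)-\sum_u\tau F(z_u/\tau)\Big|\le Cr\frac{\tau}{\rho_0}4^{-r}\lessapprox\frac1m .$$
By (A1), the scalar form of (A2), and (A3),
$$\mathbb E\sup_{\mathbf z}\big|\Phi^{\tau,\rho}-\mathbb E\Phi^{\tau,\rho}\big|\le\frac{4A}{\rho m}\,\mathbb E\max_u\Big\|\sum_j\eta_j\mathbf 1_{u\in D_j}\xi_j\Big\|_1\lessapprox K^3\Big(\sqrt{\frac K{\tau m}}+\frac K{\tau m}\Big).\tag{13}$$
For each $(K,\tau,i)$, fix a sample whose supremum satisfies this bound. The choice does not depend on $f$ or $x$.

*Step 3: Sum the scales and shells.* Let $\tau_*\le1$ be the largest power of two not exceeding $K^{7/2}m^{-1/2}$. For $\tau\ge\tau_*$, the right side of (13) is at most $CK^{7/4}m^{-1/4}$, and so is $\sqrt{\tau_*}$. By (5), (10) and (12), the function
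$$x\mapsto\sum_{\varepsilon=\pm1}\ \sum_{\tau_*\le\tau\le1}\ \sum_{i=1}^r\varepsilon\lambda_i\,\Phi^{\tau,i^2\rho_0(\tau)}(\varepsilon\mathbf z(x))$$
approximates $\mathcal F_Kc$ in $L^2(B')$ with error $\lessapprox K^{7/4}m^{-1/4}$.

This function is a shallow ReLU network with $\lessapprox m$ neurons and fixed outer weights. Its inner weights and biases are affine in $f$, because $z_u(x)$ is linear in $c$ and affine in $x$. Summing over the shells approximates $h$ with $\lessapprox m$ neurons and error
$$\lessapprox m^{-s/7}+m^{-1/4}\sum_{K\le m^{1/7}}K^{7/4-s}\lessapprox m^{-\min\{1/4,\,s/7\}}.$$
Applied to the entries of $\theta f$, this proves the claim for shallow networks.

*Step 4: Transfer.* We use the translation construction of [AT]. Let $v=6R\,\mathbf e_1\in\mathbb R^N$, and let $f_i$ be the $i$th output token of $f$. Apply Steps 1–3 to the $d$ components of $\sum_i(\theta f_i)(\cdot-iv)$. This gives a shallow network $\Phi:\mathbb R^N\to\mathbb R^d$ such that $\Phi(\cdot+iv)$ approximates $f_i$ in $L^2(B_R)$ at the same rate.

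The exact realization theorem [AT, Theorem 3.2 and Appendix B.3] gives the following. If $\mathfrak a\in\mathcal A$ and $\Phi$ has at most $Lq/(2nd)$ neurons, then $x\mapsto(\Phi(x+iv))_{i=1}^n$ is a transformer of architecture $\mathfrak a$. For fixed outer weights, its parameters are affine in the inner weights and biases of $\Phi$.

Taking $m=\lfloor Lq/(C\log^{C_0}(2Lq))\rfloor$ proves the theorem for large $Lq$. For bounded $Lq$, use the zero network. $\square$

### B.3 Proofs for Section 5: Optimal rates under affine selection

Choose $\kappa'$ so that a cube $\mathcal Q$ of side $2\pi/\kappa'$ lies in $B_R$, and put $K=\lceil P^{1/N}\rceil$. Let $\mathcal V$ be the span of $\cos(\kappa'\nu\cdot x)$ and $\sin(\kappa'\nu\cdot x)$ for $\nu\in\{K,\dots,2K-1\}^N$. Its dimension is $2K^N\ge2P$.

For $h\in\mathcal V$, let $\|h\|$ be its normalized $L^2(\mathcal Q)$ norm and $|h|_1$ the $\ell_1$ norm of its coefficients. The derivative $\partial_1$ is invertible on $\mathcal V$. Let $f_h$ be the target whose first entry is $\theta\,\partial_1^{-k}h$ and whose other entries vanish. Then
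$$\|f_h\|_{\mathcal B^s}\le CK^{s-k}|h|_1,\qquad|h|_1\le2K^{N/2}\|h\|,\qquad\|f_h\|_{W^{k,p}(B_R)}\ge\|h\|_{L^p(\mathcal Q)}.\tag{14}$$

**Proof of Theorem 5.1.** The upper bound is Theorem 4.1, since $P_{\mathfrak a}\le CL$ there by (1).

Let $\mathsf S$ be affine with values in $\mathbb R^P$. Its linear part annihilates $f_h$ for all $h$ in a subspace of $\mathcal V$ of dimension at least $K^N$. Let $(h_j)$ be an orthonormal basis of this subspace. Averaging over $\mathcal Q$ gives a point $x_0$ with $\sum_jh_j(x_0)^2\ge K^N$. Normalizing $\sum_jh_j(x_0)h_j$ yields an element $h$ of the subspace with $\|h\|=1$ and $h(x_0)\ge K^{N/2}$.

We have $|\nabla h|\le CK|h|_1\le CK^{1+N/2}$. By periodicity, $h\ge K^{N/2}/2$ on a subset of $\mathcal Q$ of measure at least $C^{-1}K^{-N}$. By (14), the target $f=f_h/\|f_h\|_{\mathcal B^s}$ satisfies
$$\|f\|_{W^{k,p}(B_R)}\ge C^{-1}K^{-N/p-(s-k)}\ge C^{-1}P^{-\alpha}.$$
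Since $\mathsf S(f)=\mathsf S(-f)$, any reconstruction has at least this error on $f$ or on $-f$.

For a continuous selector and $p=2$, we argue as in DeVore et al. (1989). By (14), $f_h\in\mathcal U_s$ on the sphere $\|h\|=C^{-1}K^{k-s-N/2}$. Since $\dim\mathcal V>P$, the Borsuk–Ulam theorem gives a point of this sphere with $\mathsf S(f_h)=\mathsf S(-f_h)$. The last inequality in (14) gives the same lower bound. $\square$

**Proof of Proposition 5.2.** Apply $\partial_1^k$ to the first entries of the functions in the given space. This gives a subspace of $L^2(\mathcal Q)$ of dimension at most $P$.

The squared norms of the projections onto it of the $2K^N\ge2P$ normalized trigonometric basis functions of $\mathcal V$ sum to at most $P$. One of these functions, $h$, is therefore at distance at least $1/\sqrt2$ from the subspace. Since $|h|_1=\sqrt2$, (14) gives $\|f_h\|_{\mathcal B^s}\le CK^{s-k}$. Normalizing $f_h$ and using $p\ge2$ proves the claim. $\square$
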